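# Negative Transfer in Policy Search via Multiple Importance Sampling: A Sharp Factor of Four and an Exact Step-Size Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study policy gradient methods that reuse every stored trajectory through multiple importance sampling. With suitable control variates, each of their gradient estimates has no more variance than the on-policy one, and this has been taken to rule out negative transfer. In this paper, we ask how much noise the estimates *accumulate*, given that they share their samples. We show that the accumulated variance is at most four times that of REINFORCE, whatever the source data, and that the constant is sharp. The bound is exact for fixed proposals and holds to leading order in the step size for adaptively generated policies. We give a counterexample to the published no-negative-transfer theorem, and we prove that a second pass over the same data lowers the constant to one. For a fixed step size and two actions, we find the exact step size at which reuse turns logarithmic regret into polynomial regret, together with the exponent. REINFORCE always keeps logarithmic regret beyond this threshold.

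## 1. Introduction

Trajectories are often the most expensive resource in reinforcement learning, so an agent that has collected some in earlier tasks, or under earlier policies, has good reason to use them again (Lazaric et al., 2008). The main risk is *negative transfer*: the agent may learn worse than if it had discarded them (Taylor & Stone, 2009).

For policy search, Tirinzoni et al. (2019) addressed this risk with multiple importance sampling (MIS). Their algorithm stores every trajectory, adds a fresh batch at each iteration, and estimates the gradient from the whole dataset. For fixed proposals, control variates guarantee that this estimate has no more variance than the fresh batch alone would give. They conclude that the algorithm is robust to negative transfer.

This argument looks at one iteration at a time. The parameters, however, add up the estimates, and a stored trajectory contributes to all later ones. Suppose that the policy barely moves during $K$ iterations. Then batch $j$ receives total weight $\sum_{k=j}^{K-1}\frac1{k+1}\approx\log\frac Kj$, whereas REINFORCE gives it weight one. These weights have mean one and mean square close to two. Every estimate has improved, yet the variance of their sum has doubled.

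In this paper, we determine how large this effect can be. We prove that the inflation never exceeds four, in any dimension and for any source dataset, and that it can approach four. We extend the bound to adaptively generated policies, where the MIS estimator is biased. The same analysis shows that Theorem 3.2 of Tirinzoni et al. (2019) is false as stated, and it suggests a repair that needs no additional trajectories. Finally, we show that the cost in return can be much larger than a constant factor. In a two-action task, REINFORCE can have regret $O(\log K)$ while the transfer algorithm, with the same step size and optimal control variates, has regret at least $K^{1-\epsilon}$.

## 2. Preliminaries

**Policy Search** A parameter $\theta\in\mathbb R^d$ induces a density $p_\theta$ over the trajectories $\tau$ of the target task. The objective is $J(\theta)=\int p_\theta\mathcal R$, where $\mathcal R$ is the return. With $g_\theta=\nabla\log p_\theta$, REINFORCE (Williams, 1992) moves $\theta_k$ by $\eta$ times the average of $g_{\theta_k}\mathcal R$ over $b$ fresh trajectories.

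**Transfer of Samples** The source data are batches $\mathcal B_{-m},\dots,\mathcal B_{-1}$, with $m\ge0$. Batch $\mathcal B_j$ contains $n_j$ independent trajectories from a known density $p_j$, which may come from any policy and any transition model. Iteration $k\ge0$ adds a batch $\mathcal B_k$ of $n_k=b$ trajectories from $p_k=p_{\theta_k}$. We write

$$\mathcal D_n=\bigcup_{j\le n}\mathcal B_j,\qquad M_n=\sum_{j\le n}n_jp_j .$$

This is Algorithm 1 of Tirinzoni et al. (2019) with known models and $n_{\min}=\mathrm{ESS}_{\min}=b$.

**Multiple Importance Sampling** For $k\le n$, the balance heuristic (Veach & Guibas, 1995) with control variates (Owen & Zhou, 2000) estimates $\mu_k=\int p_kf_k$ by

$$\hat\mu_{k,n}=\sum_{\tau\in\mathcal D_n}\frac{p_kf_k-\sum_{j\le n}\beta_jp_j}{M_n}(\tau)+\sum_{j\le n}\beta_j. \tag{1}$$

Plain MIS takes $\beta=0$. The *defensive* coefficients are $\beta_k=\mu_k$ and $\beta_j=0$ otherwise. The *optimal* coefficients minimize the variance, computed with the proposals held fixed. A reward baseline can be absorbed into $f_k$. We write $\mathscr A_{\rm CV}$ for the algorithm that optimizes both $\beta$ and the baseline at each iteration.

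**Negative Transfer** Suppose that $\nabla J$ is $L$-Lipschitz, that $\eta<2/L$, and that the REINFORCE estimate has variance at most $\sigma^2$. Then REINFORCE satisfies the standard bound

$$\frac1K\sum_{k<K}\mathbb E\|\nabla J(\theta_k)\|^2\le\epsilon_K:=\frac{\sup J-J(\theta_0)}{K(\eta-\eta^2L/2)}+\frac{\eta L\sigma^2}{2-\eta L}. \tag{2}$$

Tirinzoni et al. (2019) speak of negative transfer when the left side is guaranteed to be at most some $\epsilon$ for REINFORCE but exceeds $\epsilon$ for the transfer algorithm. Their Theorem 3.2 states that this never happens for $\mathscr A_{\rm CV}$. Its proof argues that $\mathscr A_{\rm CV}$ also satisfies (2).

## 3. The Accumulated Noise

We begin with deterministic proposals and then let the algorithm choose them. All proofs are in Appendix A.

### 3.1. Fixed Proposals

Fix densities $p_k$ and functions $f_k\in L^2(p_k)$ for $0\le k<K$, and let $\bar\mu_k$ be the average of $f_k$ over $\mathcal B_k$. We compare three variances:

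$$V^{\rm on}=\operatorname{Var}\sum_k\bar\mu_k,\qquad V^{\rm mis}=\operatorname{Var}\sum_k\hat\mu_{k,k},\qquad V^{\rm two}=\operatorname{Var}\sum_k\hat\mu_{k,K-1}. \tag{3}$$

The first uses fresh samples only, the second uses the data available at each iteration, and the third uses the final dataset throughout.

**Theorem 3.1** (Factor of four)**.** *With either the defensive or the optimal coefficients,*

$$\operatorname{Var}\sum_k(\hat\mu_{k,k}-\bar\mu_k)\le V^{\rm on}-\sum_k\operatorname{Var}\hat\mu_{k,k}, \tag{4}$$

*with equality for the optimal ones. Consequently $V^{\rm mis}\le4V^{\rm on}$, and no smaller constant is valid. Moreover, $V^{\rm two}\le V^{\rm on}$.*

The theorem assumes no similarity between the proposals. In the equality case, the variance saved over the individual iterations is exactly the variance of the accumulated difference between the two methods.

Changing the heuristic cannot remove the inflation.

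**Proposition 3.1.** *Let $m=0$ and $f_k=\zeta$, where $\zeta$ is a fair sign independent of the rest of the trajectory under every $p_j$. Let $\hat\mu_k=\sum_{j\le k}\sum_{\tau\in\mathcal B_j}(w_{k,j}f_k)(\tau)$, with weights that do not depend on $\zeta$ and satisfy the unbiasedness condition $b\sum_jp_jw_{k,j}=p_k$. Then $\operatorname{Var}\sum_{k<K}\hat\mu_k\ge V^{\rm on}$. Equality holds for all $K$ only if no past trajectory is ever used.*

### 3.2. Adaptive Proposals

In the actual algorithm, both $\theta_k$ and $M_k$ depend on the stored trajectories. Let $\xi_\theta=g_\theta\mathcal R-\nabla J(\theta)$. The gradient estimator with defensive coefficients is

$$\widehat\nabla_n(\theta)=\nabla J(\theta)+\sum_{\tau\in\mathcal D_n}\frac{p_\theta\,\xi_\theta}{M_n}(\tau). \tag{5}$$

Its *self-normalized* version divides the sum by $\sum_{\tau\in\mathcal D_n}(p_\theta/M_n)(\tau)$. The result is a weighted average of $g_\theta\mathcal R$, so it requires no oracle coefficient.

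Algorithm 1 can use either version. Its first pass is the transfer procedure of Section 2. Its second pass repeats the optimization on the final dataset.

**Algorithm 1** Transfer with a Second Pass

**Require:** source batches, initial parameter $\theta_0$, step size $\eta$, batch size $b$, number of iterations $K$

1. For $k=0,\dots,K-1$, sample $\mathcal B_k$ from $p_{\theta_k}$ and set $\theta_{k+1}=\theta_k+\eta\widehat\nabla_k(\theta_k)$.
2. Set $\theta'_0=\theta_0$.
3. For $k=0,\dots,K-1$, set $\theta'_{k+1}=\theta'_k+\eta\widehat\nabla_{K-1}(\theta'_k)$.
4. Return $\theta^{\rm mis}=\theta_K$ and $\theta^{\rm two}=\theta'_K$.

We write $\theta^{\rm on}$ for the output of REINFORCE, whose noise is the average of $\xi_{\theta_k}$ over a fresh batch. The analysis applies to any noise function $\xi_\theta$ with $\int p_\theta\xi_\theta=0$ that satisfies the following assumption.

**Assumption 1** (Smoothness)**.** *The functions $\log p_\theta(\tau)$, $\xi_\theta(\tau)$ and $\nabla J(\theta)$ are twice continuously differentiable in $\theta$. Their first two derivatives, as well as $\xi$ and $\nabla J$ themselves, are bounded uniformly in $(\theta,\tau)$.*

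This holds, for example, for finite horizons, bounded rewards and softmax policies that are linear in bounded features.

Let $\vartheta_0=\theta_0$ and $\vartheta_{k+1}=\vartheta_k+\eta\nabla J(\vartheta_k)$ be exact gradient ascent. Let $\varphi$ be a bounded $C^2$ function with bounded first and second derivatives, such as $J$ or one of its partial derivatives. We measure the noise in an output $\theta$ by

$$\operatorname{Err}(\theta)=\mathbb E\big[(\varphi(\theta)-\varphi(\vartheta_K))^2\big].$$

From now on, the variances (3) are taken with the defensive coefficients, the deterministic proposals $p_{\vartheta_k}$, and

$$f_k=\eta\,\nabla\varphi(\vartheta_K)^T\Phi_k\,\xi_{\vartheta_k},\qquad \Phi_k=(I+\eta\nabla^2J(\vartheta_{K-1}))\cdots(I+\eta\nabla^2J(\vartheta_{k+1})).$$

They are $O(\eta)$ when $K\eta$ is bounded.

**Theorem 3.2** (Adaptive proposals)**.** *Under Assumption 1, fix $t>0$. For all $\eta\le1/2$, $K\le t/\eta$ and $\mathrm A\in\{\mathrm{on},\mathrm{mis},\mathrm{two}\}$,*

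$$|\mathbb E\varphi(\theta^{\rm A})-\varphi(\vartheta_K)|\le C\eta\log\tfrac1\eta,\qquad |\operatorname{Err}(\theta^{\rm A})-V^{\rm A}|\le C\eta^{3/2}\log\tfrac1\eta .$$

*In particular,*

$$\operatorname{Err}(\theta^{\rm mis})\le4\operatorname{Err}(\theta^{\rm on})+5C\eta^{3/2}\log\tfrac1\eta,\qquad \operatorname{Err}(\theta^{\rm two})\le\operatorname{Err}(\theta^{\rm on})+2C\eta^{3/2}\log\tfrac1\eta .$$

*The constant $C$ depends only on $t$, $b$, $d$ and the bounds in Assumption 1 and on $\varphi$. It does not depend on the source data.*

Thus, the bias caused by adaptivity is of lower order, and the leading effect is the correlation between iterations.

The second pass removes negative transfer to leading order and still benefits from good sources. Indeed, let $\mathrm{ESS}_k=(\int p_k^2/M_{K-1})^{-1}$, computed along the path $\vartheta$. Since $|f_k|=O(\eta)$, the triangle inequality gives $V^{\rm two}=O(1/\min_k\mathrm{ESS}_k)$.

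### 3.3. Negative Transfer Occurs

We now show that inflation is the typical behavior at the start of learning, and that the algorithm itself can approach the constant four.

**Proposition 3.2.** *Under Assumption 1, let $m=0$ and $K=\lfloor t/\eta\rfloor$, and consider the limit points of $\operatorname{Err}(\theta^{\rm mis})/\operatorname{Err}(\theta^{\rm on})$ as $\eta\to0$.*

1. *In every task where $\nabla\varphi(\theta_0)^T\xi_{\theta_0}$ has positive variance, they equal $2+O(t)$ as $t\to0$.*
2. *For every $\epsilon>0$, there are a three-action task, a function $\varphi$ and a time $t$ for which they exceed $4-\epsilon$.*

The effect is large enough to break (2), even with optimal coefficients.

**Theorem 3.3** (Counterexample)**.** *There is a task with horizon two, two actions and one parameter, with $L=1/4$, $b=1$ and $\sigma^2=1/2$, for which the following holds. For a suitable $\theta_0$ and $K=\lfloor8/\eta\rfloor$, the iterates of $\mathscr A_{\rm CV}$ satisfy*

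$$\lim_{\eta\to0}\ \frac1{K\epsilon_K}\sum_{k<K}\mathbb E\|\nabla J(\theta_k)\|^2=1.063\ldots>1 .$$

*The source dataset may be empty, or may consist of any fixed number of trajectories drawn in this task from fixed policies of the class.*

Hence Theorem 3.2 of Tirinzoni et al. (2019) fails, even when it is read as saying only that the *guarantee* for REINFORCE carries over. The descent inequality in its proof needs each estimate to be unbiased given the past, which is not the case under reuse. Their variance comparison for a single iteration with fixed proposals is unaffected.

## 4. The Case of a Fixed Step Size

Theorem 3.2 describes typical fluctuations over $O(1/\eta)$ iterations. Over longer periods, the expected return can be governed by rare runs in which bad samples push the policy away from a good action. Here we solve the simplest such problem exactly.

There are two actions. Action $0$ pays zero. Action $1$ pays a random reward $r$ with finite support in $[-1,1]$, mean $\Delta>0$ and $\mathbb P(r<0)>0$. At iteration $k$, the agent draws one action $a_k$, equal to $1$ with probability $\pi_k=1/(1+e^{-\theta_k})$, starting from $\theta_0=0$. The sources are $m\ge0$ pulls in the same task, made with arbitrary probabilities $\pi_j\in(0,1)$. The regret is

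$$\operatorname{Reg}(K)=\Delta\sum_{k=0}^{K-1}\mathbb E[1-\pi_k].$$

REINFORCE uses the update $\theta_{k+1}=\theta_k+\eta(1-\pi_k)a_kr_k$. The transfer algorithms use

$$\theta_{k+1}=\theta_k+\eta\pi_k(1-\pi_k)\rho_k,\qquad \rho_k=c+\frac{\sum_{j\le k}a_j(r_j-c)}{\sum_{j\le k}\pi_j}, \tag{6}$$

where $c=0$ gives plain MIS and $c=\Delta$ gives $\mathscr A_{\rm CV}$. To see the latter, note that all control variates are multiples of $\sum_j(a_j-\pi_j)$, so choosing their coefficients amounts to choosing $c$. For fixed proposals, the numerator in (6) has variance $\sum_j[\pi_j\operatorname{Var}r+\pi_j(1-\pi_j)(\Delta-c)^2]$, which is smallest at $c=\Delta$.

**Theorem 4.1** (Exact threshold)**.** *Let $c\in\{0,\Delta\}$ and $\kappa=c-\min r$. Let $\lambda_c$ be the unique solution in $(0,1/\kappa)$ of*

$$\mathbb E\left[\frac1{1+\lambda(r-c)}\right]=1+\lambda c. \tag{7}$$

*Then, as $K\to\infty$, the algorithm (6) satisfies*

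$$\operatorname{Reg}(K)=\begin{cases}O(\log K)&\text{if }\eta<\lambda_c,\\ K^{1-\lambda_c/\eta+o(1)}&\text{if }\eta\ge\lambda_c.\end{cases}$$

The root exists and is unique because the left side of (7) minus the right side is strictly convex, vanishes at $0$ with slope $-\Delta$, and diverges at $1/\kappa$. The threshold does not depend on the sources.

For comparison, we record what the argument of Baudry et al. (2025) gives in this setting.

**Proposition 4.1.** *Let $\lambda_{\rm on}$ be the positive solution of $\mathbb E e^{-\lambda r}=1$. REINFORCE has regret $O(\log K)$ whenever $\eta<\lambda_{\rm on}$. Furthermore, $\lambda_c<\lambda_{\rm on}$ for both values of $c$.*

Therefore, for *every* admissible reward distribution, there is an interval of step sizes on which reuse turns logarithmic regret into polynomial regret.

**Discussion** The form of (7) comes from the weights described in the introduction. For a uniformly chosen batch $j$, the total weight $\log(K/j)$ is approximately a standard exponential variable $W$. Averaging $e^{-\lambda Wr}$ over $W$ gives $1/(1+\lambda r)$, which replaces $e^{-\lambda r}$. The factor two of Proposition 3.2 is $\mathbb EW^2$.

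## 5. Related Works

Our starting point is the algorithm of Tirinzoni et al. (2019), whose per-iteration guarantee goes back to Owen & Zhou (2000). It is known that reusing search data creates bias (Eckman & Henderson, 2018). Lin et al. (2025) prove convergence when a fixed window of iterations is reused with ordinary importance weights. Montenegro et al. (2026) obtain improved sample complexity with a different estimator. They avoid the balance heuristic because its denominator depends on later iterates, and they leave the resulting bias unquantified. Theorem 3.2 bounds the effect of that bias on the iterates, under bounded scores and over bounded time. These works establish benefits of reuse, whereas we determine its worst-case cost relative to REINFORCE on the same task.

The running-mean case of Theorem 3.1 is classical. It is Hardy's inequality, and the proof by comparison with the identity operator appears in Brown et al. (1965). The orthogonality that we use parallels that of recursive residuals (Brown et al., 1975), and Hassibi & Kailath (2001) found a related factor four for least-squares filters. A factor two arises in recursive forecast evaluation (West, 1996), and Arnold et al. (2019) observed that increasing momentum amplifies early noise. To our knowledge, the inequality for MIS with arbitrary proposals and control variates, and its adaptive version, are new. The second pass borrows from final recycling in adaptive importance sampling (Marin et al., 2019) and from offline surrogate optimization (Metelli et al., 2018).

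Finally, Baudry et al. (2025) showed that on-policy gradient ascent in two-armed bandits changes from logarithmic to polynomial regret at a step size of the order of the gap. Lattimore (2026) studies the corresponding diffusion. The parameter is a Markov process in both works. It is not Markov under (6), and Theorem 4.1 requires a large-deviation analysis of the whole path.

## 6. Examples

We illustrate the results with values computed from closed forms. No simulation is involved.

### 6.1. Starting at the Optimum

The task of Theorem 3.3 is started at its maximizer. As $\eta\to0$ with $K\eta L\to s$, the normalized squared gradient $\mathbb E\|\nabla J\|^2/(\eta L\sigma^2)$ at the output has the following limits (Appendix A.5).

| Method | Limit | $s=1/4$ | $s=1$ | $s=2$ | $s=4$ |
|---|---|---|---|---|---|
| REINFORCE | $(1-e^{-2s})/2$ | 0.197 | 0.432 | 0.491 | 0.500 |
| $\mathscr A_{\rm CV}$ | $2e^{-2s}\int_0^s\frac{e^{2u}-e^u}{u}\,du$ | 0.368 | 0.640 | 0.512 | 0.282 |
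| Second pass | $(1-e^{-s})^2/s$ | 0.196 | 0.400 | 0.374 | 0.241 |

Reuse wins eventually, but it first overshoots the stationary noise level of REINFORCE. The second pass keeps the late gain and has no overshoot.

### 6.2. Rewards in $\{-1,1\}$

For these rewards, (7) gives $\lambda_0=\Delta$, while $\lambda_\Delta$ solves $\Delta=\lambda(1+\Delta^2)+\lambda^2\Delta(1-\Delta^2)$. For REINFORCE, $\lambda_{\rm on}=\log\frac{1+\Delta}{1-\Delta}$. With $\Delta=1/2$ and $\eta=1$, we obtain:

| Method | Logarithmic regret for $\eta$ below | Regret at $\eta=1$ |
|---|---|---|
| REINFORCE | $1.098\ldots$ | $O(\log K)$ |
| Plain MIS | $0.5$ | $K^{1/2+o(1)}$ |
| $\mathscr A_{\rm CV}$ | $0.360\ldots$ | $K^{0.639\ldots+o(1)}$ |

The estimator with the smallest per-iteration variance has the largest regret. As $\Delta\to0$, both transfer thresholds are asymptotically half of $\lambda_{\rm on}$. As $\Delta\to1$, they stay below one while $\lambda_{\rm on}\to\infty$. Taking $\eta=\lambda_{\rm on}/2$ then gives the separation between $\log K$ and $K^{1-\epsilon}$ announced in the introduction.

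## 7. Conclusion

We showed that reducing the variance of every gradient estimate does not prevent negative transfer. For MIS, the accumulated variance can grow by a factor of four and no more, and a second pass removes this growth to leading order. With a fixed step size, the same mechanism lowers the threshold for logarithmic regret by an amount that we computed exactly for two actions.

Theorem 3.1 covers all policy classes. Theorem 3.2 requires bounded scores, which excludes Gaussian policies, and it treats the defensive and self-normalized estimators. Extending it to unbounded scores, to optimal coefficients in general tasks, and to per-decision weights remains open.

## A. Proofs

### A.1. Proof of Theorem 3.1

Adding a constant to $f_k$ shifts all its estimators by that constant, so we assume $\mu_k=0$. Let $\mathcal H=\bigoplus_jL^2(n_jp_j)$. For $F=(F_j)\in\mathcal H$, set $S(F)=\sum_j\sum_{\tau\in\mathcal B_j}F_j(\tau)$. By independence, $\operatorname{Var}S(F)\le\|F\|^2$, with equality if $\int p_jF_j=0$ for all $j$.

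Let $O_k\in\mathcal H$ have $k$-th component $f_k/b$ and all others zero. Then $S(O_k)=\bar\mu_k$ and $\|\sum_kO_k\|^2=\sum_k\|O_k\|^2=V^{\rm on}$.

For $u\in L^2(M_n)$, let $u^{(n)}$ have components $u$ for $j\le n$ and zero for $j>n$. In the defensive case, let $\mathcal S_n$ be the space of all such $u^{(n)}$. In the optimal case, also require $\int p_ju=0$ for every $j\le n$. Let $P_n$ be the orthogonal projection onto $\mathcal S_n$.

We claim that $\hat\mu_{k,n}=S(P_nO_k)$ for $k\le n$. We have

$$\langle O_k,u^{(n)}\rangle=\int p_kf_ku=\langle(p_kf_k/M_n)^{(n)},u^{(n)}\rangle,$$

which proves the claim in the defensive case. In the optimal case, $P_n$ further subtracts the $L^2(M_n)$-projection onto the span of the $p_j/M_n$. This gives an estimator of the form (1), whose summand $u$ has mean zero under every $p_j$ with $j\le n$. Its covariance with the $j$-th control variate is $\int M_nu\,p_j/M_n=0$, so it has minimum variance. The claim follows, and so does $V^{\rm two}\le\|P_{K-1}\sum_kO_k\|^2\le V^{\rm on}$.

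Now let $D_k=O_k-P_kO_k$. This vector is supported on the components $j\le k$ and is orthogonal to $\mathcal S_k$. For $l>k$, it is orthogonal to $O_l$ because their supports are disjoint. It is also orthogonal to $\mathcal S_l$, since $u^{(l)}\in\mathcal S_l$ implies $u^{(k)}\in\mathcal S_k$ and $\langle D_k,u^{(l)}\rangle=\langle D_k,u^{(k)}\rangle$. Hence the $D_k$ are mutually orthogonal, and

$$\Big\|\sum_kD_k\Big\|^2=V^{\rm on}-\sum_k\|P_kO_k\|^2.$$

This gives (4), with equality in the optimal case, where all components are centered. The triangle inequality gives $V^{\rm mis}\le4V^{\rm on}$.

For sharpness, take $m=0$, identical proposals, and $f_k=a_kf$ with $a_k=(k+1)^{-\alpha}$ and $0\le\alpha<1/2$. Both estimators are running means, and

$$\frac{V^{\rm mis}}{V^{\rm on}}=\frac{\sum_{k,l}a_ka_l/(\max(k,l)+1)}{\sum_ka_k^2}\longrightarrow\frac2{1-\alpha}\qquad(K\to\infty),$$

because $\frac1{k+1}\sum_{l\le k}a_l\sim a_k/(1-\alpha)$. Let $\alpha\uparrow1/2$. □

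### A.2. Proof of Proposition 3.1

Let $W_j=\sum_{j\le k<K}w_{k,j}$. Unbiasedness gives $b\sum_j\int p_jW_j=K$. The variance of the sum is therefore

$$b\sum_j\int p_jW_j^2=\frac Kb+b\sum_j\int p_j\Big(W_j-\frac1b\Big)^2,$$

and $V^{\rm on}=K/b$. Equality for both $K$ and $K+1$ forces $w_{K,j}=0$, $p_j$-almost everywhere, for every $j<K$. □

### A.3. Proof of Theorem 3.2

Constants $C$ may change between lines, but depend only on the quantities listed in the theorem and on the moment order $q$. Let $\bar M_n$ be $M_n$ with each $\theta_l$ replaced by $\vartheta_l$. For $k\le n<K$, let $w=w_{k,n}=p_{\vartheta_k}/\bar M_n$. The path $\vartheta$ has bounded diameter and the scores are bounded, so

$$w\le C/(n+1),\qquad \int w\bar M_n=1.$$

Define

$$Z_n(h)=\sum_{\tau\in\mathcal D_n}h(\tau)-\int hM_n,\qquad Y=\sum_{\tau\in\mathcal D_n}w(\tau)+\int wM_n.$$

For any $h$, even a random one, $|h|\le\epsilon w$ implies $|Z_n(h)|\le\epsilon Y$.

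**Step 1: moment bounds.** If $h$ is deterministic and $|h|\le w$, then

$$\|Z_n(h)\|_{L^q}\le C(n+1)^{-1/2}. \tag{8}$$

Indeed, the target part of $Z_n(h)$ is a sum of $b(n+1)$ martingale differences bounded by $C/(n+1)$. The source part is a sum of independent centered terms with the same bound and total variance at most $\int w^2\bar M_n\le C/(n+1)$. The inequalities of Azuma and Bernstein give (8).

Also, $\mathbb Ee^{sY}\le C_s$ for every $s>0$. The integral and the target part of $Y$ are bounded by a constant. The source part is a sum of independent variables in $[0,C]$ whose total mean is at most one.

**Step 2: freezing the weights.** Let $\theta$ be any parameter, possibly random, and set

$$h=\frac{p_\theta\,(\xi_\theta,1)}{M_n},\qquad \bar h=w\,(\xi_{\vartheta_k},1).$$

Then $Z_n(h)=(e,W-1)$, where $e$ is the error of (5) at $\theta$ and $W$ is the sum of the weights.

Suppose that $|\theta-\vartheta_k|$ and all $|\theta_l-\vartheta_l|$ with $l\le n$ are at most $\delta\le1$. Interpolate all these parameters linearly. The first derivatives of $p_\theta$ and $M_n$ along the segment are at most $C\delta$ times their values, and the second derivatives are at most $C\delta^2$ times their values. Thus $|h-\bar h|\le C\delta w$, and the first-order Taylor remainder is at most $C\delta^2w$.

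The Taylor coefficients are deterministic functions of $\tau$. They are bounded by $Cw$ for $\theta$, and by $Cw/(n+1)$ for each $\theta_l$ in the denominator. Let $A$ be the sum of the norms of $Z_n$ applied to these coefficients. By (8), $\|A\|_{L^q}\le C(n+1)^{-1/2}$, and

$$|Z_n(h)-Z_n(\bar h)|\le\min\{C\delta Y,\ \delta A+C\delta^2Y\}. \tag{9}$$

The self-normalized error $e/W$ is a weighted average of $\xi_\theta$, so it is bounded. The identity $e/W=e-(e/W)(W-1)$ then gives

$$|e/W|\le C|Z_n(h)|,\qquad |e/W-e|\le C|Z_n(h)|^2. \tag{10}$$

**Step 3: the first pass stays close to $\vartheta$.** Take $n=k$ and $\theta=\theta_k$, and write $Y_k$, $A_k$ and $\bar Z_k=Z_k(\bar h)$ for the resulting quantities. Let $\delta_k=\max_{l\le k}|\theta_l-\vartheta_l|$. While $\delta_k\le1$, (9) and (10) give

$$\delta_{k+1}\le C\eta\sum_{l\le k}\big[(1+Y_l)\delta_l+|\bar Z_l|\big].$$

By the discrete Gronwall inequality,

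$$\min(\delta_K,1)\le\Gamma:=C\eta\sum_{l<K}|\bar Z_l|\cdot\exp\Big(C\eta\sum_{l<K}(1+Y_l)\Big).$$

The exponential has bounded moments by Jensen's inequality and Step 1. Hölder's inequality and (8) give $\|\Gamma\|_{L^q}\le C\sqrt\eta$. In particular, the event $\mathcal E=\{\Gamma<1\}$ fails with probability at most $C\eta^2$.

**Step 4: linearization.** Let $\bar Z_k^\xi$ denote the first $d$ coordinates of $\bar Z_k$. On $\mathcal E$,

$$\theta_{k+1}-\vartheta_{k+1}=(I+\eta\nabla^2J(\vartheta_k))(\theta_k-\vartheta_k)+\eta\bar Z_k^\xi+\eta r_k,$$

where (9) and (10) give $|r_k|\le C[\Gamma A_k+\Gamma^2(1+Y_k)^2+|\bar Z_k|^2]$. This bound has $L^2$ norm at most $C/(k+1)$, since $\eta\le t/(k+1)$. The matrices $\Phi_k$ are bounded. Unrolling the recursion and expanding $\varphi$, we obtain

$$\|\varphi(\theta_K)-\varphi(\vartheta_K)-X\|_{L^2}\le C\eta\log\tfrac1\eta,\qquad X:=\sum_kZ_k(w_{k,k}f_k). \tag{11}$$

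The complement of $\mathcal E$ contributes only $O(\eta)$ here, because $\varphi$ is bounded and $\|X\|_{L^4}\le C\sqrt\eta$.

**Step 5: the variance of $X$.** Regrouping by batches,

$$X=\sum_j\sum_{\tau\in\mathcal B_j}\Big(F_j(\tau)-\int p_jF_j\Big),\qquad F_j=\sum_{k\ge\max(j,0)}w_{k,k}f_k.$$

The $F_j$ are deterministic, so $X$ is a sum of martingale differences. Hence $\mathbb EX=0$ and $\mathbb EX^2=\sum_jn_j\mathbb E\operatorname{Var}_{p_j}F_j$.

The variance $V^{\rm mis}$ is the same expression with $p_{\theta_j}$ replaced by $p_{\vartheta_j}$ for $j\ge0$. These laws are within $C\min(\delta_K,1)$ in total variation. Moreover, $|F_j|\le C\eta c_j$, where $c_j=\sum_{k=j}^{K-1}\frac1{k+1}$ satisfies

$$\sum_{j=0}^{K-1}c_j^2=2K-\sum_{k=1}^K\frac1k. \tag{12}$$

So $|\mathbb EX^2-V^{\rm mis}|\le C\eta^{3/2}$. Together with (11), this proves both estimates for $\theta^{\rm mis}$.

**Step 6: the other two outputs.** For the second pass, take $n=K-1$ and $\theta=\theta'_k$ in Steps 1 and 2, and denote the resulting quantities by $Y'_k$ and $\bar Z'_k$. Set

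$$\Gamma'=C\eta\sum_l\big(|\bar Z'_l|+(1+Y'_l)\Gamma\big)\cdot\exp\Big(C\eta\sum_l(1+Y'_l)\Big).$$

As in Step 3, $\|\Gamma'\|_{L^q}\le C\sqrt\eta$, and $\max_k|\theta'_k-\vartheta_k|\le\Gamma'$ on $\{\Gamma+\Gamma'<1\}$. Steps 4 and 5 apply with $\Gamma+\Gamma'$ in place of $\Gamma$. Now every $F_j$ equals $\sum_kw_{k,K-1}f_k=O(\eta)$, and the fixed-proposal variance is $V^{\rm two}$.

For REINFORCE, the gradient errors $e_k$ are bounded martingale differences. Gronwall's inequality gives $\delta_K\le C\eta\max_k|\sum_{l\le k}e_l|$, whose moments are $O(\sqrt\eta)$ by the inequalities of Doob and Azuma. Therefore (11) holds with $X=\eta\sum_k\nabla\varphi(\vartheta_K)^T\Phi_ke_k$. The conditional covariance of $e_k$ is within $C\delta_K$ of its value at $\vartheta_k$, so $|\mathbb EX^2-V^{\rm on}|\le C\eta^{3/2}$.

The two comparisons now follow from Theorem 3.1. □

### A.4. Proof of Proposition 3.2

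In both parts $V^{\rm on}$ is of exact order $\eta$. By Theorem 3.2, it suffices to compute $V^{\rm mis}/V^{\rm on}$.

*Part 1.* Let $f=\nabla\varphi(\theta_0)^T\xi_{\theta_0}$. For $t\le1$, uniformly in $\tau$ and $k$, we have $f_k=\eta(f+O(t))$ and $w_{k,k}=(1+O(t))/(b(k+1))$. Thus $F_j=\eta c_j(f+O(t))/b$. The ratio is $(1+O(t))\sum_jc_j^2/K$, and (12) concludes.

*Part 2.* Let $a(u)=(u+\delta)^{-\alpha}$ with $\delta>0$ and $0<\alpha<1/2$. Choose smooth compactly supported functions $u_1,u_2$ with $u_1'=a$ and $u_2'=1$ on $[0,1]$. For small $\varepsilon>0$, actions $1$ and $2$ have probabilities $1/3+\varepsilon u_1(\theta)$ and $1/3+\varepsilon u_2(\theta)$. Action $1$ pays a fair sign $\zeta$, action $2$ pays $\varepsilon$, and action $3$ pays zero.

Take $\theta_0=0$, $t=\varepsilon^{-2}$, and $\varphi'=1$ on $[0,1]$. Since $J'=\varepsilon^2$ on this interval, $\vartheta_k=k\eta\varepsilon^2$ and $\Phi_k=1$.

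The noise $\xi_\theta$ is the sum of two terms. One equals $3\varepsilon a(\theta)\zeta(1+O(\varepsilon))$ on action $1$ and zero elsewhere. The other depends only on the action and is $O(\varepsilon^2)$. Their contributions are uncorrelated. Also, $w_{k,k}=(1+O(\varepsilon))/(b(k+1))$. Passing to Riemann integrals,

$$\liminf_{\eta\to0}\frac{V^{\rm mis}}{V^{\rm on}}\ge\frac{\int_0^1\!\int_0^1a(u)a(v)/\max(u,v)\,du\,dv}{\int_0^1a^2}-O(\varepsilon).$$

Let $\varepsilon\to0$ and then $\delta\to0$. By monotone convergence, the right side tends to $2/(1-\alpha)$. Finally, let $\alpha\uparrow1/2$. □

### A.5. Proof of Theorem 3.3

**The task.** The initial state is a fair sign $\zeta$, and the next state records $\zeta$ and the first action. The policy ignores the state and draws $a_0,a_1\in\{0,1\}$ independently with mean $\pi=1/(1+e^{-\theta})$. With $A=a_0+a_1$, the return is $\mathcal R=\mathbf 1\{A=1\}+\zeta$ and the score is $g_\theta=A-2\pi$.

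Put $x=\pi(1-\pi)\in(0,1/4]$. Direct computation gives

$$J=2x,\qquad J''=2x-12x^2,\qquad\operatorname{Var}(g_\theta\mathcal R)=4x-12x^2+16x^3.$$

Hence $|J''|\le1/4=L$, with $J''(0)=-L$. The variance is increasing in $x$, so it is at most $1/2=\sigma^2$. We take $\theta_0=0$, the maximizer of $J$. Then $\epsilon_K=\eta L\sigma^2/(2-\eta L)$.

**The optimal estimator.** All control variates are functions of $A$. They are uncorrelated with the part of the estimator that contains $\zeta$, and they can cancel the fluctuation of the remaining part.

Indeed, if $\theta_k=0$, the remaining integrand $g_{\theta_k}\mathbf 1\{A=1\}$ is already zero. If $\theta_k\ne0$, the functions $p_{\theta_0}$, $p_{\theta_k}$ and $p_{\theta_k}g_{\theta_k}$ span the same space as $1$, $e^{\theta_kA}$ and $Ae^{\theta_kA}$. This is the space of all functions on $\{0,1,2\}$.

Therefore $\mathscr A_{\rm CV}$ uses exactly (5) with $\xi_\theta=g_\theta\zeta$. This function satisfies Assumption 1 and has variance $\sigma^2$ at $\theta=0$.

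**The limit.** Apply Theorem 3.2 with $\varphi=J'$ and $\vartheta_k\equiv0$. Uniformly in $k\le K$,

$$\mathbb EJ'(\theta_k)^2=\eta^2L^2\sum_{i,j<k}(1-\eta L)^{2k-2-i-j}\int\frac{p_{\theta_0}^2\xi_{\theta_0}^2}{\bar M_{\max(i,j)}}+o(\eta).$$

For a fixed source dataset, $1/(n+C)\le p_{\theta_0}/\bar M_n\le1/(n+1)$. So when $k\eta L\to s$, the right side divided by $\eta L\sigma^2$ converges to

$$v(s)=\int_0^s\!\!\int_0^s\frac{e^{u+u'-2s}}{\max(u,u')}\,du\,du'=2e^{-2s}\int_0^s\frac{e^{2u}-e^u}{u}\,du .$$

These normalized quantities are uniformly bounded by Theorem 3.1. By dominated convergence, the limit in the theorem equals $\int_0^2v$. Since $v'=-2v+2(1-e^{-s})/s$,

$$\int_0^2v=\int_0^2\frac{1-e^{-s}}s\,ds-\frac{v(2)}2=\sum_{n\ge1}\frac{(-1)^{n+1}2^n}{n\,n!}-e^{-4}\sum_{n\ge1}\frac{4^n-2^n}{n\,n!}.$$

The two terms are $1.3192\ldots$ and $0.2561\ldots$, which proves the theorem.

The other two rows in Section 6.1 follow in the same way. The normalized limits of $V^{\rm on}$ and $V^{\rm two}$ are $\int_0^se^{-2u}du$ and $s^{-1}(\int_0^se^{-u}du)^2$. □

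### A.6. Proof of Theorem 4.1

Write $\lambda=\lambda_c$, $y=r-c$ and $\Lambda(h)=\mathbb Ee^{-hy}-1$. Then $|y|\le2$, $\min y=-\kappa$ and $\lambda\kappa<1$. In this proof, we set

$$M_k=\sum_{j\le k}\pi_j,\qquad N_k=\sum_{j\le k}a_j,\qquad S_k=\sum_{j\le k}a_jy_j,$$

where the sums include the sources. Thus $\rho_k=c+S_k/M_k$ and $M_0\ge1/2$.

The value $M_j$ is known before pull $j$. Since $1+x\le e^x$, for every bounded deterministic function $h$ and every $s>0$ the processes

$$\exp\Big(-\sum_{j\le k}\big[h(M_j)a_jy_j+\pi_j\Lambda(h(M_j))\big]\Big),\qquad \exp\big(sN_k-(e^s-1)M_k\big) \tag{13}$$

are supermartingales starting at one.

Almost surely $M_k\to\infty$. Otherwise $N_k$ would be bounded, by the second process in (13). Then $\rho_k$ and $\theta_k$ would be bounded, contradicting $\sum_k\pi_k<\infty$.

#### Upper bound

**Step 1: two tail estimates.** Let $U=\sup\{M_k:k\ge0,\ \rho_k<\Delta/2\}$, with $\sup\emptyset=0$. For a small constant $h>0$, we have $\Lambda(h)\le-h(3\Delta/4-c)$. Whenever $\rho_k<\Delta/2$, the first process in (13) then exceeds $e^{h\Delta M_k/4}$. Ville's maximal inequality gives

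$$\mathbb P(U>u)\le e^{-h\Delta u/4}.$$

For large $x$, let $z=x/\sqrt{\log x}$. The second process, with $s=\log z$, gives

$$\mathbb P(\exists k\ge0:N_k>zM_k)\le e^{-z(\log z-1)/2}.$$

Hence there is a constant $A$ such that, for large $x$, the event

$$\mathcal G=\{U\le Ax,\ N_k\le zM_k\text{ for all }k\ge0\}$$

fails with probability at most $2e^{-\lambda x/\eta}$. On $\mathcal G$, we have $|S_k|\le2zM_k$ and $|\rho_k|\le3z=o(x)$.

**Step 2: the deepest excursion.** Let $D=-\inf_k\theta_k$. We claim that

$$\mathbb P(D>x)\le e^{-\lambda x/\eta+o(x)}. \tag{14}$$

All $o(x)$ terms below are deterministic. On $\mathcal G\cap\{D>x\}$, let $k$ be the first index with $\theta_{k+1}<-x$. Then $\rho_k<0$, so $M_k\le Ax$. Let $i\le k$ be the last index with $\theta_i\ge-\sqrt x$. We have $\theta_{i+1}\ge-o(x)$, and $\pi_l\le e^{-\sqrt x}$ for $i<l\le k$. It follows from (6) that

$$\sum_{i<l\le k}\pi_l\rho_l\le-x/\eta+o(x).$$

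Define $S(u)=\sum_{j:M_j\le u}a_jy_j$. For $l\ge1$ and $u\in[M_{l-1},M_l)$, we have $|S(u)/u-S_l/M_l|\le4z\pi_l+4a_l$. So the last sum differs by $o(1)$ from $I(M_i,M_k)$, where

$$I(u_0,u_1)=\int_{u_0}^{u_1}\Big(c+\frac{S(u)}u\Big)du .$$

Rounding both endpoints up changes $I$ by at most $6z$. Therefore $I(u_0,u_1)\le-x/\eta+o(x)$ for some integers $1\le u_0\le u_1\le Ax+1$.

Fix such a pair of integers, and let $\ell(u)=\max\{0,\log(u_1/\max(u,u_0))\}$. Then

$$I(u_0,u_1)=c(u_1-u_0)+\sum_ja_jy_j\,\ell(M_j).$$

The sum $\sum_j\pi_j\Lambda(\lambda\ell(M_j))$ is a Riemann sum of mesh at most one. Its integrand has total variation at most $u_1^{\lambda\kappa}=o(x)$. It is therefore within $o(x)$ of

$$\int_0^{u_1}\Lambda(\lambda\ell(u))\,du=\mathbb E\left[\frac{u_1}{1+\lambda y}+u_0\frac{\lambda y}{1+\lambda y}\Big(\frac{u_0}{u_1}\Big)^{\lambda y}\right]-u_1 .$$

For either sign of $y$, replacing $(u_0/u_1)^{\lambda y}$ by one can only increase this expression. By (7), it is at most $\lambda c(u_1-u_0)$.

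The first process in (13), with $h=\lambda\ell$, and Fatou's lemma now give $\mathbb Ee^{-\lambda I(u_0,u_1)}\le e^{o(x)}$. Markov's inequality and a union bound over the $O(x^2)$ pairs prove (14).

**Step 3: from depth to regret.** Since $\pi_k\ge1/(1+e^D)$, at most $U(1+e^D)$ iterations have $M_k\le U$. All later iterations satisfy

$$\theta_{k+1}-\theta_k\ge\tfrac12\eta\Delta\,\pi_k(1-\pi_k).$$

While $\theta_k<0$, this increment is at least $\eta\Delta e^{-D}/8$. Once $\theta_k\ge0$, we have $e^{\theta_{k+1}}\ge e^{\theta_k}+\eta\Delta/8$. Using $1-\pi_k\le e^{-\theta_k}$, we obtain for $K\ge2$

$$\sum_{k<K}(1-\pi_k)\le\min(K,\Xi)+C\log K,\qquad\Xi=C(1+U+D)e^D .$$

By Step 1, (14) and Hölder's inequality, $\mathbb E\,\Xi^s<\infty$ for every $0<s<\lambda/\eta$. If $\eta<\lambda$, take $s=1$. Otherwise, use $\min(K,\Xi)\le K^{1-s}\Xi^s$ and let $s\uparrow\lambda/\eta$.

#### Lower bound

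**Step 4: choosing a tilt.** For a decreasing function $h$ on $[0,1]$, define

$$\bar\rho(t)=c-\frac1t\int_0^t\Lambda'(h),\qquad G=-\int_0^1\bar\rho,\qquad H=\int_0^1\big[h\Lambda'(h)-\Lambda(h)\big].$$

By convexity of $\Lambda$, the function $\bar\rho$ is increasing and the integrand of $H$ is nonnegative.

For $h_0(t)=\lambda\log(1/t)$, direct integration and (7) give

$$\bar\rho(t)=c+\mathbb E\frac{y\,t^{\lambda y}}{1+\lambda y},\qquad\bar\rho(1)=0,\qquad G=-c-\mathbb E\frac y{(1+\lambda y)^2}>0,\qquad H=\lambda G.$$

Now take $h(t)=h_0(\delta+t_1t)$ with $t_1<1$, and let $\delta\downarrow0$ and then $t_1\uparrow1$. Since $\lambda\kappa<1$, dominated convergence applies. It yields smooth bounded functions $h$ with $\bar\rho(1)<0$ and $H/G$ arbitrarily close to $\lambda$.

Fix such an $h$, and fix a small $\varepsilon>0$ with $\bar\rho(1)+\varepsilon<0$. Below, $C$ may depend on $h$, but not on $\varepsilon$ or on the parameters $i$ and $u$ that we introduce next.

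**Step 5: a bad start.** Let $\mathcal F$ be the event that all pulls $j\le i$, including the sources, choose action $1$ and receive $\min r$. It has positive probability.

Along this path $N_k\ge M_k$, so $\rho_k\le c-\kappa<0$. Thus $\pi_{i+1}\to0$ and $M_i=o(i)$ as $i\to\infty$, while $S_i\le-\kappa i$. We will take $i$ large, depending only on $h$ and $\varepsilon$. In particular, we require $\pi_{i+1}\le\varepsilon$.

**Step 6: change of measure.** For a large number $u$, define a law $\mathbb Q$ on the first $K$ iterations, starting from $\mathcal F$. Call iteration $k>i$ *tilted* if $M_k\le u$ and $\rho_l<0$ for all $0\le l<k$. At a tilted iteration, action $1$ with reward $r$ has probability

$$\pi_k\,\mathbb P(r)\,e^{-h(M_k/u)(r-c)},$$

and action $0$ has the remaining probability. Other iterations follow the original law. Tilted iterations have $\pi_k\le\varepsilon$, so this is well defined.

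The conditional relative entropy of a tilted iteration is at most $\pi_k[h\Lambda'(h)-\Lambda(h)]+C\pi_k^2$, with $h$ evaluated at $M_k/u$. Summing over iterations,

$$\mathrm{KL}\big(\mathbb Q\,\|\,\mathbb P(\cdot\mid\mathcal F)\big)\le u(H+C\varepsilon)+C. \tag{15}$$

Let $X_k$ be the sum of $a_ly_l+\pi_l\Lambda'(h(M_l/u))$ over the tilted iterations $l\le k$. Under $\mathbb Q$, this is a martingale with bounded increments and conditional variances at most $C\pi_l$. Hence $\exp(s(X_k-\varepsilon M_k))$ is a supermartingale for some small $s>0$. With $\mathbb Q$-probability at least $1-\varepsilon$,

$$X_k\le\varepsilon M_k+C_\varepsilon\quad\text{for all }k,$$

where $C_\varepsilon$ does not depend on $i$ or $u$. On this event, comparing Riemann sums with integrals shows that every tilted iteration satisfies

$$M_k\rho_k\le M_k\big(\bar\rho(M_k/u)+\varepsilon\big)+\big[C(1+M_i)+C_\varepsilon-\kappa i\big].$$

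Choose $i$ so that the bracket is negative. Then $\rho_k\le\bar\rho(M_k/u)+\varepsilon<0$. By induction, all iterations $k>i$ with $M_k\le u$ are tilted. Whenever $u-2\le M_k\le u$, summing (6) gives

$$\theta_{k+1}\le-\eta(1-\varepsilon)(G-\varepsilon)u+C',$$

with $C'$ independent of $u$.

Choose $u$ so that the right side equals $-\log K$. If $M_k$ reaches $u-2$, it is at most $u-1$ when it first does so. From then on, it grows by at most $1/K$ per iteration for as long as it is at most $u$. Hence $\mathbb Q(M_{K-1}\le u)\ge1-\varepsilon$.

**Step 7: conclusion.** For any event $E$ and laws $P,Q$, data processing gives $\log P(E)\ge-(\mathrm{KL}(Q\|P)+\log2)/Q(E)$. Since $\mathbb P(\mathcal F)$ does not depend on $K$, (15) implies

$$\liminf_{K\to\infty}\frac{\log\mathbb P(M_{K-1}\le u)}{\log K}\ge-\frac{H+C\varepsilon}{\eta(1-\varepsilon)^2(G-\varepsilon)} .$$

On this event, $\sum_{k<K}(1-\pi_k)\ge K-u$, and $u=O(\log K)$. Letting $\varepsilon\to0$ and then $H/G\to\lambda$ proves $\operatorname{Reg}(K)\ge K^{1-\lambda/\eta-o(1)}$. □

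### A.7. Proof of Proposition 4.1

Following Baudry et al. (2025), we write $1-\pi=(1-\pi)^2+\pi(1-\pi)$ and bound the two sums separately.

Let $\nu=1-\mathbb Ee^{-\eta r}$, which is positive for $\eta<\lambda_{\rm on}$. By convexity, $\mathbb Ee^{-\eta(1-\pi)r}\le1-\nu(1-\pi)$. Hence

$$\mathbb E[e^{-\theta_{k+1}}\mid\theta_k]\le e^{-\theta_k}-\nu(1-\pi_k)^2,$$

so $\sum_k\mathbb E(1-\pi_k)^2\le1/\nu$.

Convexity also gives $e^{\theta_{k+1}}\le e^{\theta_k}+e^\eta-1$. Therefore

$$\eta\Delta\sum_{k<K}\mathbb E[\pi_k(1-\pi_k)]=\mathbb E\theta_K\le\log\big(1+K(e^\eta-1)\big),$$

and the regret is $O(\log K)$.

Finally, $e^{-x}<1/(1+x)$ for all $x>-1$ with $x\ne0$. Thus (7) gives $\mathbb Ee^{-\lambda_cr}<e^{-\lambda_cc}(1+\lambda_cc)\le1$, which means that $\lambda_c<\lambda_{\rm on}$. □
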